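# Localized Margin Bounds for SVM: All Nearby Hyperplanes and All Sample Sizes at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen the optimal PAC margin bound for SVM, $O((K+\log(1/\delta))/n)$ with $K=r^2/\gamma^2$, in three ways. We replace $K$ by an empirical quantity that is always $O(K)$ and can be as small as $\log K$. We extend the bound to every hyperplane with margin at least $(1-\varepsilon)\gamma$, at an additional cost of $O(\varepsilon K\log(n/K)/n)$. We also show that it holds for all $n$ simultaneously, with no iterated-logarithm penalty. The first two improvements come with matching lower bounds.

## 1. Introduction

Hanneke and Kontorovich (2021) stated the optimal PAC margin bound for the hard-margin *Support Vector Machine* (SVM). For each fixed $n$, with probability at least $1-\delta$, a separable sample of radius $r$ and margin $\gamma$ yields

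$$R(\mathrm{SVM})=O\!\left(\frac{K+\log(1/\delta)}{n}\right),\qquad K=\frac{r^2}{\gamma^2}. \tag{1}$$

Their argument has a gap (see Remark 12). More recently, Hanneke and Kontorovich (2026) proved (1) for the exact SVM without a bias term, using a new entropy method. If one asks instead for a guarantee covering all hyperplanes with margin of order $\gamma$, then $K$ must be replaced by $K\log(n/K)$, and this suffices (Grønlund, Kamma, and Larsen, 2020; Larsen and Schalburg, 2025).

As a function of $K$, $n$ and $\delta$ alone, the order of (1) cannot be improved. We prove one theorem that implies (1), with or without a bias term, and goes beyond it in three respects.

First, the complexity term is *localized*. Let $\gamma'$ be the margin of the first half of the sample. We replace $K$ by

$$D\log\frac KD,\qquad\text{where}\quad D=1+r^2\left(\frac1{\gamma^2}-\frac1{\gamma'^2}\right)\le 2K.$$

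The risk is thus governed by how much the margin shrank over the second half of the data. The margin itself enters only through the logarithm.

Second, the bound covers *all hyperplanes*, charging each for its distance from the SVM solution. In particular, every hyperplane with margin at least $(1-\varepsilon)\gamma$, for $\varepsilon\le 1/2$, has risk

$$O\!\left(\frac{K\,(1+\varepsilon\log(n/K))+\log(1/\delta)}{n}\right).$$

The two known rates above are the endpoints $\varepsilon=0$ and $\varepsilon=1/2$, and we show that this interpolation between them is tight.

Third, the bound holds for *all sample sizes simultaneously*, so it remains valid under any rule for deciding when to stop collecting data. No $\log\log n$ term is needed. The analogous strengthening of the dimension-based SVM bound of Bousquet, Hanneke, Moran, and Zhivotovskiy (2020) is false (Remark 13).

Our proof builds on two ideas of Hanneke and Kontorovich (2026): a ghost-sample reduction to counting deletion sets, and an induction that pays for entropy with the variance of the SVM solution. Their count requires the SVM itself to misclassify the deleted points, and requires every training set to be the complement of its deletion set in one common pool. We remove both requirements. We also show that deletion sets can exist at only boundedly many scales of $n$.

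## 2. Main Results

We state the results here and prove them in Sections 3 and 4.

### 2.1 Notation

Let $\mathcal X$ be a separable real Hilbert space, such as $\mathbb R^d$, and let $P$ be a Borel distribution on $\mathcal X\times\{-1,1\}$. Let $S_n$ denote the first $n$ terms of an infinite i.i.d. sequence from $P$. We identify an affine function $g(x)=\langle v,x\rangle+c$ with the pair $(v,c)$. Its *risk* is $R(g)=P(yg(x)\le0)$.

Write $\log x=\max\{\ln x,1\}$, and put

$$\psi(a,k)=a\log(k/a),\qquad \psi(0,k)=0.$$

The function $\psi$ is nondecreasing in each argument. It satisfies $\psi(a,k)\ge a$ and $\psi(ta,tk)=t\psi(a,k)$ for $t>0$.

A data set $S$ is *separable* if some affine $g$ has $yg(x)\ge1$ on $S$. It is *regular* if, in addition, both labels occur in it. For regular $S$, the SVM solution $f_S=(w_S,b_S)$ minimizes $\|v\|$ among such $g$, and the margin is $\gamma(S)=1/\|w_S\|$. If only one label occurs, set $w_S=0$ and $\gamma(S)=\infty$. Let $r(S)=\max_{(x,y)\in S}\|x\|$.

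For a regular $S$ whose first $\lfloor|S|/2\rfloor$ points form $S'$, define

$$K(S)=\frac{r(S)^2}{\gamma(S)^2},\qquad D(S)=1+r(S)^2\left(\frac1{\gamma(S)^2}-\frac1{\gamma(S')^2}\right).$$

Since $K(S)\ge1$ (Lemma 5), we have $1\le D(S)\le2K(S)$.

Finally, let $L_S(g)$ be the number of points of $S$ with $yg(x)<1$, and let

$$\Delta_S(g)=\Big\lfloor100\sup_{\|x\|\le r(S)}|g(x)-f_S(x)|^2\Big\rfloor=\Big\lfloor100\big(r(S)\|v-w_S\|+|c-b_S|\big)^2\Big\rfloor .$$

### 2.2 A Localized Margin Bound

Margin bounds can be centered at any hyperplane chosen independently of the data. Ambroladze, Parrado-Hernández, and Shawe-Taylor (2006) exploit this by centering a PAC-Bayes prior at an SVM trained on a separate part of the sample.

**Our contribution.** We center the bound at the SVM trained on the *same* sample, and determine the price of doing so.

**Theorem 1.** *For any $P$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds for every $n$ such that $S_n$ is regular and every affine $g$. Writing $K=K(S_n)$, $D=D(S_n)$ and $\Delta=\Delta_{S_n}(g)$,*

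$$R(g)=O\!\left(\frac1n\left(L_{S_n}(g)+D\log\frac KD+\Delta\log\frac n\Delta+\ln\frac1\delta\right)\right).$$

The implied constant is universal. Our proof gives $10^7$, which we have not optimized and which is much larger than the constant $648$ of Hanneke and Kontorovich (2026). Taking $g=f_{S_n}$ makes the first and third terms vanish.

**Corollary 2.** *With probability at least $1-\delta$, for every $n$ such that $S_n$ is regular,*

$$R(f_{S_n})=O\!\left(\frac{D\log(K/D)+\ln(1/\delta)}{n}\right).$$

Since $\psi(D,K)\le\psi(2K,K)=2K$, this gives (1) for all $n$ at once.

For a fixed distribution, $D$ is rarely as large as its worst-case value. Suppose $P$ has radius $r_*$ and margin $\gamma_*$, and let $K_*=r_*^2/\gamma_*^2$. Telescoping over the regular samples $S_{2^j}$ gives $\sum_j(D(S_{2^j})-1)\le K_*$. Hence, for any $\lambda>0$, at most $1/\lambda$ powers of two have $D>1+\lambda K_*$.

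### 2.3 Approximate Margin Maximization

Iterative solvers return a hyperplane whose margin is only close to optimal, and (1) does not apply to it. Theorem 1 gives a guarantee regardless of how the hyperplane was found.

**Corollary 3.** *With probability at least $1-\delta$, for every $n$ such that $S_n$ is regular and every $\varepsilon\in[0,1/2]$, every hyperplane $g$ with geometric margin at least $(1-\varepsilon)\gamma(S_n)$ on $S_n$ satisfies*

$$R(g)=O\!\left(\frac{K+\varepsilon K\log(n/K)+\ln(1/\delta)}n\right).$$

Relative accuracy $\varepsilon=1/(2\log(n/K))$ therefore gives the minimax rate. For example, Gilbert's algorithm reaches relative accuracy $\varepsilon$ in $O(K/\varepsilon)$ iterations (Gärtner and Jaggi, 2009), so it attains the minimax rate within $O(K\log(n/K))$ iterations.

### 2.4 Matching Lower Bounds

The need for the confidence term is classical (see Hanneke and Kontorovich, 2019). The next result shows that both geometric terms in Theorem 1 have the right order.

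**Theorem 4.** *Let $a,k,n$ be integers with $1\le a,k\le n/500$. For each statement below, there is a linearly separable distribution on $\mathbb R^n\times\{-1,1\}$ under which, with probability at least $1/2$, the sample $S_n$ is regular and the statement holds.*

*(i) (Assuming $a\le k$.) We have $K\le1728k$, $D\le577a$, and*

$$R(f_{S_n})\ge \frac{2a\log(k/a)}n.$$

*(ii) We have $K=k+1$ and $D=1$. Moreover, some $g$ with $L_{S_n}(g)=0$, $\Delta_{S_n}(g)\le800a$, and geometric margin at least $(1-2a/k)\gamma(S_n)$ has*

$$R(g)\ge \frac{a\log(n/a)}{32n}.$$

Taking $a=k$ in (i) and $a=\lfloor\varepsilon k/2\rfloor$ in (ii) shows that Corollary 3 is tight for all $\varepsilon\in[2/k,1/2]$.

## 3. Definitions and Theorems for Deletion Sets

The statements in this section are deterministic. We begin with standard facts about SVM.

**Lemma 5.** *Let $S=((x_i,y_i))_i$ be regular, with $f_S=(w,b)$ and $r=r(S)$.*

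*(a) There are $\alpha_i\ge0$ with $\sum_i\alpha_i=\|w\|^2$ such that every affine $g=(v,c)$ satisfies*
$$\langle w,w-v\rangle=\sum_i\alpha_i\,(1-y_ig(x_i)).$$

*(b) If $yg(x)\ge1$ on $S$, then $\|v-w\|^2\le\|v\|^2-\|w\|^2$ and $|c-b|\le r\|v-w\|$.*

*(c) $K(S)\ge1$ and $|b|\le\sqrt{K(S)}$.*

**Proof.** The KKT conditions give $\alpha_i\geq0$ with $w=\sum_i\alpha_iy_ix_i$, $\sum_i\alpha_iy_i=0$, and $y_if_S(x_i)=1$ whenever $\alpha_i>0$. Thus $\sum_i\alpha_iy_ig(x_i)=\langle w,v\rangle$ for every $g$. The choice $g=f_S$ gives $\sum_i\alpha_i=\|w\|^2$, and (a) follows.

Under the hypothesis of (b), part (a) gives $\langle w,w-v\rangle\le0$, which is the first inequality. Since $w\ne0$ and $\sum_i\alpha_iy_i=0$, there are a positive sample point $x_+$ and a negative sample point $x_-$ with $f_S(x_\pm)=\pm1$. The function $g-f_S$ is nonnegative at $x_+$ and nonpositive at $x_-$. It therefore vanishes at a point of norm at most $r$, which gives the second inequality.

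For (c), note that $2=f_S(x_+)-f_S(x_-)\le2r\|w\|$ and that $f_S$ vanishes at $(x_++x_-)/2$. ∎

Denote the complexity in Theorem 1 by

$$C(S,g)=L_S(g)+\psi(D(S),K(S))+\psi(\Delta_S(g),|S|).$$

It is at least $1$. Since $\psi(a,k)\ge\ln k$ for $a\ge1$, the inequality $C(S,g)\le s$ implies

$$L_S(g)\le s,\qquad K(S)\le e^s,\qquad\Delta_S(g)\le s,\qquad\text{and either }\Delta_S(g)=0\text{ or }|S|\le e^s. \tag{2}$$

Fix an arbitrary infinite sequence $U=(z_1,z_2,\dots)$ of labeled points $z_i=(x_i,y_i)$. Write $U_m$ for its first $m$ terms.

**Definition 6.** Let $s,q,m$ be positive integers, put $h=\lceil m/3\rceil$, and assume $q\le h$. Let $W=\{m+1,\dots,m+h+q\}$. A set $T\subseteq W$ of size $q$ is an *$(s,q,m)$-deletion set* if there are an integer $n_T\in[m+h,2m]$ and an affine function $g_T$ such that:

- the sequence $S^T=(z_i:i\le n_T+q,\ i\notin T)$ is regular;
- $C(S^T,g_T)\le s$;
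- $y_ig_T(x_i)\le0$ for every $i\in T$.

The sequence $S^T$ has length $n_T$, begins with $U_m$, and contains $z_i$ for every $i\in W\setminus T$.

### 3.1 The Number of Deletion Sets at One Scale

**Theorem 7.** *There are at most $\exp(324s+6q)$ $(s,q,m)$-deletion sets.*

The proof uses a preliminary partition and two lemmas. Fix one witness $(n_T,g_T)$ for each deletion set $T$, with $g_T=(v_T,c_T)$. Let $f_T=(w_T,b_T)$, $r_T$, $K_T$ and $D_T$ be the quantities associated with $S^T$, and let $\Delta_T=\Delta_{S^T}(g_T)$.

**Partition into classes.** The sets $O_T=\{i\in W:\|x_i\|>r_T\}$ are nested, and $O_T\subseteq T$. They therefore take at most $q+1\le e^q$ values. Group the deletion sets by this value $O$, and put $W_0=W\setminus O$.

Within a group, rescale all inputs so that $\min_Tr_T=1$. This leaves the scores, the biases, and $K_T,D_T,\Delta_T$ unchanged. Now $\|x_i\|\le1$ for all $i\in W_0$, and each $T$ is determined by $T\cap W_0$. By (2) and Lemma 5(c),

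$$1\le K_T\le e^s,\qquad\|w_T\|^2\le K_T,\qquad|b_T|\le e^{s/2},\qquad|c_T|\le2e^{s/2}.$$

Subdivide each group into classes so that, within a class:

- $K_T$ varies by at most a factor of $2$;
- $\|w_T\|^2$ lies in an interval of length $1/100$;
- each of $b_T$ and $c_T$ lies in an interval of length $1/4$.

The total number of classes is at most

$$e^q\cdot3s\cdot101e^s\cdot9e^{s/2}\cdot17e^{s/2}\le e^{14s+q}. \tag{3}$$

Fix a class $\mathcal F$, and set

$$k=\max_{T\in\mathcal F}K_T,\qquad\ell=\max_{T\in\mathcal F}\Delta_T,\qquad\theta=\frac{\ell+1}{100}.$$

Then $\|w_T\|^2\le k$ and $\|v_T-w_T\|^2\le\theta$ on $\mathcal F$. Also $\psi(\ell,h)\le s$, because $h\le n_T$.

For $i\in W_0$, define the scores $F_i(T)=y_if_T(x_i)$ and $G_i(T)=y_ig_T(x_i)$. They satisfy

$$F_i(T)<1\ \Longrightarrow\ i\in T\ \Longrightarrow\ G_i(T)\le0,\qquad\quad|\{i\in W_0:G_i(T)<1\}|\le q+s. \tag{4}$$

For a nonempty $\mathcal A\subseteq\mathcal F$, probabilities and expectations will refer to $T$ drawn uniformly from $\mathcal A$. Let $I(\mathcal A)\subseteq W_0$ be the set of indices belonging to some, but not all, members of $\mathcal A$. Define

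$$V(\mathcal A)=\mathbb E\|w_T-\mathbb Ew_T\|^2,\qquad Z(\mathcal A)=V(\mathcal A)+\mathbb E\|v_T-\mathbb Ev_T\|^2.$$

The first lemma handles families of small variance. It uses a Perceptron-style covering argument in the manner of Zhang (2002).

**Lemma 8.** *If $V(\mathcal A)\le\theta$, then $\ln|\mathcal A|\le6s+q$.*

**Proof.** Let $\bar w=\mathbb Ew_T$. By Markov's inequality, at least half of the members of $\mathcal A$ have $\|w_T-\bar w\|^2\le2\theta$. These members satisfy $\|v_T-\bar w\|^2\le(1+\sqrt2)^2\theta\le6\theta$. Fix such a $T$.

Start from $u=\bar w$. While some $i\in W_0$ has $|\langle v_T-u,x_i\rangle|>1/4$, add $\pm x_i/4$ to $u$, using the sign of this inner product. Each step reduces $\|v_T-u\|^2$ by more than $1/16$. The number of steps is thus at most $96\theta<\ell+1$, and so at most $\ell$. Since $|W_0|\le2h$, the number of possible final vectors $u$ is at most

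$$\binom{4h+\ell}{\ell}\le e^{4\psi(\ell,h)}\le e^{4s}.$$

Here we used $\ln(e(1+4x))\le4\log x$.

Let $c_0$ be the midpoint of the interval containing the biases $c_T$. The function $(u,c_0)$ is within $3/8$ of $g_T$ at every $x_i$ with $i\in W_0$. By (4), the set

$$\{i\in W_0:y_i(\langle u,x_i\rangle+c_0)<1/2\}$$

contains $T\cap W_0$ and has at most $q+s$ elements. Each $u$ therefore arises from at most $2^{q+s}$ sets $T$. Hence $|\mathcal A|\le2\cdot e^{4s}\cdot2^{q+s}\le e^{6s+q}$. ∎

When the variance is large, we look for an informative index. Hanneke and Kontorovich (2026) find one by comparing each solution with the mean solution. Here the training sets have different lengths, so the mean may violate constraints that were never deleted. We instead compare solutions in pairs, always using the multipliers of the shorter training set.

**Lemma 9.** *If $V=V(\mathcal A)>\theta$, then $Z=Z(\mathcal A)\le5V\le5k$, and some $i\in I(\mathcal A)$ has*

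$$\mathbb E(1-F_i)_+\ge \frac{Z}{20k}.$$

**Proof.** By the triangle inequality in $L_2$, the variance of $v_T$ is at most $(\sqrt V+\sqrt\theta)^2\le4V$. Together with $V\le k$, this gives the first claim.

Let $\alpha^T_i$ be the multipliers of $S^T$ from Lemma 5(a), extended by zero to all other indices. Put

$$A(T,T')=\sum_{i\in I(\mathcal A)}\alpha_i^T\,(1-F_i(T'))_+ .$$

Suppose $n_T\le n_{T'}$. An index used by $S^T$ is also used by $S^{T'}$ unless it lies in $T'\setminus T\subseteq I(\mathcal A)$. Lemma 5(a), applied with $g=f_{T'}$, therefore gives $\langle w_T,w_T-w_{T'}\rangle\le A(T,T')$. Consequently,

$$\|w_T-w_{T'}\|^2=\|w_{T'}\|^2-\|w_T\|^2+2\langle w_T,w_T-w_{T'}\rangle\le\tfrac1{100}+2A(T,T').$$

As $A\ge0$, every pair satisfies $\|w_T-w_{T'}\|^2\le\frac1{100}+2A(T,T')+2A(T',T)$. Averaging over independent $T$ and $T'$ gives

$$2V\le\frac1{100}+4\sum_{i\in I(\mathcal A)}\mathbb E\alpha_i^T\cdot\mathbb E(1-F_i)_+\le\frac1{100}+4k\max_{i\in I(\mathcal A)}\mathbb E(1-F_i)_+ .$$

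Since $V>\theta\ge1/100$, the maximum is at least $V/(4k)\ge Z/(20k)$. ∎

**Proof of Theorem 7.** Define

$$\Phi(z)=6\int_0^z\max\{\ln(82k/t),0\}\,dt,\qquad Q(\mathcal A)=\sum_{i\in I(\mathcal A)}\Pr(G_i<1).$$

The function $\Phi$ is concave and nondecreasing, and $Q(\mathcal A)\le q+s$ by (4). We show by induction on $|\mathcal A|$ that

$$\ln|\mathcal A|\le6s+q+4Q(\mathcal A)+\Phi(Z(\mathcal A)). \tag{5}$$

Lemma 8 covers the case $V(\mathcal A)\le\theta$, which includes singletons. Otherwise, write $Z=Z(\mathcal A)$ and take the index $i$ from Lemma 9.

*The split.* By (4), the events

$$E_1=\{F_i<1\}\subseteq E_2=\{i\in T\}\subseteq E_3=\{G_i\le0\}$$

are nested. Split $\mathcal A$ into the nonempty cells among $E_1$, $E_2\setminus E_1$, $E_3\setminus E_2$ and $E_3^c$. Every cell is smaller than $\mathcal A$, because $i\in I(\mathcal A)$. Let $\mathcal A'$ be the random cell containing $T$, and let $H$ be its entropy. Then

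$$\ln|\mathcal A|=H+\mathbb E\ln|\mathcal A'|.$$

Put $p_1=\Pr(E_1)$, $p=\Pr(E_3)$ and $\pi=\Pr(G_i<1)$, so that $0<p_1\le p\le\pi$. The binary entropy of $p$ is at most $p\ln(e/p)$, and $E_3$ consists of at most three cells. Hence

$$H\le p\ln(3e/p). \tag{6}$$

The right side of (6) is increasing for $p\in(0,1]$.

Since $I(\mathcal A')\subseteq I(\mathcal A)\setminus\{i\}$, we have $\mathbb EQ(\mathcal A')\le Q(\mathcal A)-\pi$. Let $\sigma_w$ and $\sigma_v$ be the variances of $\mathbb E[w_T\mid\mathcal A']$ and $\mathbb E[v_T\mid\mathcal A']$, and let $\sigma=\sigma_w+\sigma_v$. The law of total variance gives $\mathbb EZ(\mathcal A')=Z-\sigma$. By concavity, $\mathbb E\Phi(Z(\mathcal A'))\le\Phi(Z)-\sigma\Phi'(Z)$. Thus (5) follows from the induction hypothesis once we prove

$$H\le4\pi+\sigma\Phi'(Z). \tag{7}$$

*Proof of (7).* If $\pi\ge1/4$, then (6) gives $H\le\pi\ln(12e)\le4\pi$. So assume $\pi<1/4$.

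We have $\mathbb E[G_i\mid E_3]\le0$ and $\mathbb E[G_i\mid E_3^c]\ge\Pr(G_i\ge1)\ge3/4$. The biases vary by at most $1/4$, and $\|x_i\|\le1$. The conditional means of $v_T$ on $E_3$ and $E_3^c$ are therefore at least $1/2$ apart, which gives

$$\sigma_v\ge p(1-p)/4\ge3p/16. \tag{8}$$

Let $\tau$ be the distance between the conditional means of $w_T$ on $E_1$ and $E_1^c$. Then $\sigma_w\ge\frac34p_1\tau^2$. Since $F_i\ge1$ on $E_1^c$,

$$
\begin{aligned}
\mathbb E(1-F_i)_+&\le p_1\big(\mathbb E[F_i\mid E_1^c]-\mathbb E[F_i\mid E_1]\big)\\
&\le p_1\left(\tau+\tfrac14\right)\le p_1\left(\tau^2+\tfrac12\right)\le\tfrac43\sigma_w+\tfrac83\sigma_v\le3\sigma .
\end{aligned}
$$

Set $\beta=Z/(10k)\le1/2$. Lemma 9 now gives $\beta\le6\sigma$, and (8) gives $p\le6\sigma$. Replacing $p$ by $\max\{p,\beta\}$ in (6), we obtain

$$H\le6\sigma\ln(3e/\beta)=6\sigma\ln(30ek/Z)\le\sigma\Phi'(Z).$$

This proves (7), and hence (5).

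*The initial variance.* Let $w^\circ=w_{U_m}$. Every $S^T$ contains $U_m$, and $U_m$ contains the first half of $S^T$ because $n_T\le2m$. By Lemma 5(b) and $r_T\ge1$,

$$\|w_T-w^\circ\|^2\le\|w_T\|^2-\|w^\circ\|^2\le D_T.$$

(If $U_m$ has only one label, then $w^\circ=0$ and the first inequality is trivial.) So $V=V(\mathcal F)$ is at most $D_T$ for some $T\in\mathcal F$. For that $T$,

$$\psi(V,k)\le\psi(2D_T,2K_T)\le2s.$$

If $V>\theta$, Lemma 9 gives

$$\Phi(Z(\mathcal F))\le\Phi(5V)=30V\ln\frac{82ek}{5V}\le150\,\psi(V,k)\le300s,$$

and (5) yields $\ln|\mathcal F|\le310s+5q$. If $V\le\theta$, the same bound follows from Lemma 8. Multiplying by the number of classes in (3) completes the proof. ∎

### 3.2 The Number of Scales with a Deletion Set

Let

$$\mathcal M=\{a4^j:a\in\{3,4,6,8\},\ j\ge0\}=\{3,4,6,8,12,16,\dots\}.$$

The next result is what removes the iterated logarithm. It rests on a familiar fact from online learning: adding a misclassified point increases the squared norm of the maximum-margin solution by a definite amount (see Li and Long, 2002).

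**Theorem 10.** *For any $U$, $s$ and $q$, at most $e^{6s}$ values $m\in\mathcal M$ admit an $(s,q,m)$-deletion set.*

**Proof.** Set $K(S)=0$ if $S$ has one label, and $K(S)=\infty$ if $S$ is not separable. Then $K$ never decreases when points are added. At most $3s$ elements of $\mathcal M$ are at most $e^s$. We claim that any $m>e^s$ admitting a deletion set $T$ satisfies

$$K(U_m)\le e^s\qquad\text{and}\qquad K(U_{4m})\ge K(U_m)+1/8. \tag{9}$$

Pick $i\in T$, and let $S^+$ be $S^T$ with $z_i$ added. Then $U_m\subseteq S^T\subseteq S^+\subseteq U_{4m}$, and $K(S^T)\le e^s$ by (2). It suffices to show that $K(S^+)\ge K(S^T)+1/8$.

This is clear if $S^+$ is not separable. It is also clear if $\|x_i\|>2r(S^T)$, since then $K(S^+)\ge4K(S^T)$ and $K(S^T)\ge1$.

In the remaining case, write $f=(w,b)$ and $f^+=(w^+,b^+)$ for the SVM solutions of $S^T$ and $S^+$, and put $r^+=r(S^+)$. As $n_T>e^s$, (2) gives $\Delta_{S^T}(g_T)=0$. Thus $|g_T-f|<1/5$ on the ball of radius $2r(S^T)$, and so $y_if(x_i)<1/5$. By Lemma 5(b),

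$$4/5\le y_i(f^+-f)(x_i)\le2r^+\|w^+-w\|,$$

and hence

$$K(S^+)-K(S^T)\ge(r^+)^2\big(\|w^+\|^2-\|w\|^2\big)\ge(r^+)^2\|w^+-w\|^2>1/8.$$

This proves (9).

The quantity $\min\{K(U_m),e^s+1\}$ is nondecreasing along each of the four progressions $(a4^j)_{j\ge0}$. It increases by at least $1/8$ between $m$ and $4m$ whenever (9) holds. The total count is therefore at most $3s+32(e^s+1)\le e^{6s}$. ∎

## 4. Proofs of the Main Results

### 4.1 Proof of the Localized Margin Bound

Theorem 1 follows from this explicit version.

**Theorem 11.** *With probability at least $1-\delta$, every $n$ with $S_n$ regular and every affine $g$ satisfy*

$$R(g)\le\frac{6e^7}{n}\left(663\,C(S_n,g)+\ln\frac1\delta\right).$$

**Proof.** Let $U$ be an infinite i.i.d. sequence from $P$. Fix an integer $s\ge1$ and put $q=331s+\lceil\ln(1/\delta)\rceil$. For $m\in\mathcal M$ and $h=\lceil m/3\rceil$, let $B_{s,m}$ be the set of sequences $U$ for which some $n\in[m+h,2m]$ and some $g$ satisfy

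$$U_n\text{ is regular},\qquad C(U_n,g)\le s,\qquad R(g)>e^7q/h.$$

The events considered here are projections of Borel subsets of Polish spaces, so they are universally measurable.

If $q>h$, then $B_{s,m}$ is empty. Otherwise, fix a set $T\subseteq W$ of size $q$, with $W$ as in Definition 6. Removing the positions in $T$ from $U$ leaves an i.i.d. sequence that is independent of $(z_i)_{i\in T}$. Condition on this sequence, and suppose it lies in $B_{s,m}$ with witness $(n,g)$. With probability at least $(e^7q/h)^q$, the function $g$ errs on all $q$ removed points, and then $T$ is a deletion set.

Summing over the $\binom{h+q}q\ge(h/q)^q$ choices of $T$ and applying Theorem 7 gives

$$e^{7q}\Pr(B_{s,m})\le\mathbb E[\text{number of deletion sets}]\le e^{324s+6q}\Pr(\text{an }(s,q,m)\text{-deletion set exists}).$$

By Theorem 10, the probabilities on the right sum to at most $e^{6s}$ over $m\in\mathcal M$. Therefore

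$$\sum_{m\in\mathcal M}\Pr(B_{s,m})\le e^{330s-q}\le\delta e^{-s}.$$

Summing over $s$, we find that with probability at least $1-\delta$ no $B_{s,m}$ occurs. We work on this event.

The claimed bound is trivial for $n\le4$. For $n\ge5$, take the least $m\in\mathcal M$ with $m\ge n/2$. Consecutive elements of $\mathcal M$ have ratio at most $3/2$, so $n>4m/3$; this also holds when $m=3$. Thus $n\in[m+h,2m]$ and $h\ge n/6$.

Given $g$, set $s=\lceil C(U_n,g)\rceil\le2C(U_n,g)$. Then $R(g)\le6e^7q/n$, and $q\le663\,C(U_n,g)+\ln(1/\delta)$. ∎

The same proof applies to the SVM without a bias term. One sets all biases to zero, drops the condition $\sum_i\alpha_iy_i=0$, and treats every homogeneously separable data set as regular.

**Remark 12.** The proof of (1) in Hanneke and Kontorovich (2021) asserts that at most $K$ sample points change the SVM when individually removed. To see that this fails, let $e_0,\dots,e_N$ be orthonormal, label the origin negative, and label each $e_0+e_j$, $1\le j\le N$, positive. Then $K\le8$. The normal direction is $e_0+\frac1N\sum_{j=1}^Ne_j$, and it changes when any positive point is removed. Neither their 2026 proof nor ours uses this assertion. Theorem 11 confirms their original statement, including the bias term.

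**Remark 13.** The bound $O((d+\log(1/\delta))/n)$ for SVM in $\mathbb R^d$ cannot hold for all $n$ at once, even when $d=1$. Draw $\xi$ uniformly from $[0,1]$. Let $(x,y)=(\xi,1)$ if $\xi\le1/2$, and $(x,y)=(0,-1)$ otherwise. Once both labels have appeared, SVM has risk $\frac12\min_{i\le n}\xi_i$. However, $\limsup_n\, n\min_{i\le n}\xi_i/\ln\ln n=1$ almost surely (Robbins and Siegmund, 1972).

### 4.2 Proof of the Bound for Approximate Margin Maximization

**Proof of Corollary 3.** Write $f_{S_n}=(w,b)$ and $r=r(S_n)$. Scale $g=(v,c)$ so that $\|v\|=\|w\|/(1-\varepsilon)$. This leaves its risk unchanged and ensures $L_{S_n}(g)=0$. By Lemma 5(b),

$$\Delta_{S_n}(g)\le400r^2\|v-w\|^2\le400K\big((1-\varepsilon)^{-2}-1\big)\le2400\,\varepsilon K.$$

For $\varepsilon>0$, it follows that

$$\psi(\Delta_{S_n}(g),n)\le2400\,\varepsilon K\big(\log(n/K)+\ln(1/\varepsilon)\big)\le2400\big(\varepsilon K\log(n/K)+K\big).$$

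For $\varepsilon=0$ the left side is zero. Now apply Theorem 11, using $\psi(D,K)\le2K$. ∎

### 4.3 Proof of the Lower Bounds

Both constructions use a coupon-collector estimate, as is usual for logarithmic lower bounds of this kind (Auer and Ortner, 2007; Grønlund, Kamma, and Larsen, 2020).

**Lemma 14.** *Let $1\le a\le k\le n/500$ be integers, and put $N=48\lceil\sqrt{ak}\,\rceil\in[48a,48k]$. There is a distribution on two "anchors" and $N$ "atoms" in which each atom has mass at least $\log(k/a)/(4n)$, and for which the following holds. With probability at least $1/2$ over $n$ draws, both anchors occur among the first $\lfloor n/2\rfloor$ draws, and the number $u$ of atoms never drawn lies in $[8a,24a]$.*

**Proof.** Let $\lambda=\ln(N/(16a))\ge\frac12\log(k/a)$, and give each atom mass $p=1-e^{-\lambda/n}$. Since $\ln x\le x/e$,

$$Np\le\frac{N\lambda}{n}\le\frac{N^2}{16ean}\le\frac{212k}{n}\le\frac12.$$

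In particular $\lambda\le n$, so $p\ge\lambda/(2n)$. Split the remaining mass equally between the anchors.

We have $\mathbb Eu=16a$. The events that distinct atoms are missed are negatively correlated, so $\operatorname{Var}u\le16a$. Chebyshev's inequality gives $\Pr(|u-16a|>8a)\le1/4$. The probability that some anchor is absent from the first half is at most $2(3/4)^{250}<1/4$. ∎

**Proof of Theorem 4.** Let $e_0,\dots,e_N$ be orthonormal in $\mathbb R^n$. In both parts the anchors are $(e_0/\sqrt\kappa,1)$ and $(-e_0/\sqrt\kappa,-1)$, for a parameter $\kappa\ge1$, and every atom has label $1$. Any separable data set containing both anchors has $\|w_S\|^2\ge\kappa$. All points will have squared norm at most $2$. We work on the event in Lemma 14.

*(i)* Put $\kappa=12N$, $\eta=48a/N\le1$ and $\bar e=\frac1N\sum_{j=1}^Ne_j$. The atoms are

$$x_j=(1-\eta)e_0/\sqrt\kappa+e_j-\bar e,\qquad j=1,\dots,N.$$

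The affine function $(2\sqrt\kappa\,e_0,1)$ separates the whole distribution.

Let $\alpha=48a/u\in[2,6]$, and define $f=(w,0)$ by

$$w=\sqrt\kappa\,e_0+\alpha\sum_{j\text{ drawn}}(e_j-\bar e).$$

Since $\alpha u/N=\eta$, we have $yf(x)=1$ at the anchors and at every drawn atom. At every missed atom, $f(x_j)=1-\alpha\le-1$.

To verify that $f$ is the SVM solution, put $A=\alpha(N-u)\le6N$. Assign multiplier $\alpha$ to each distinct drawn atom, $\alpha_+=(\kappa-(2-\eta)A)/2\ge0$ to the positive anchor, and $\alpha_++A$ to the negative anchor. These multipliers satisfy $\sum_i\alpha_iy_i=0$ and $\sum_i\alpha_iy_ix_i=w$, so the KKT conditions hold.

Summing the multipliers gives $\|w\|^2=\kappa+\eta A\le\kappa+288a$. Hence $K\le2(576k+288a)\le1728k$. The first half contains both anchors, so $D\le1+576a\le577a$. Finally, $f$ misclassifies at least $8a$ atoms, which gives $R(f)\ge2a\log(k/a)/n$.

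*(ii)* Apply Lemma 14 with $k^*=\lfloor n/500\rfloor$ in place of $k$. Put $\kappa=k$ and $x_j=e_0/\sqrt k+e_j$. The function $(\sqrt k\,e_0,0)$ separates the distribution, and it is the SVM solution for both $S_n$ and its first half. Thus $D=1$. Some atom is drawn because $u<N$, so $K=k+1$.

Choose a set $J$ of $a$ missed atoms, and let

$$g=\Big(\sqrt k\,e_0-2\sum_{j\in J}e_j,\ 0\Big).$$

Then $L_{S_n}(g)=0$ and $\Delta_{S_n}(g)\le800a$. The geometric margin of $g$ is $(k+4a)^{-1/2}\ge(1-2a/k)\gamma(S_n)$. Since $g$ misclassifies every atom in $J$ and $k^*\ge n/1000$,

$$R(g)\ge\frac{a\log(k^*/a)}{4n}\ge\frac{a\log(n/a)}{32n}.\qquad∎$$
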